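\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\starM}{\star_{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\GL}{GL}

\title{Tensor-Tensor Products, Orbits, and Equivariance without Schur's Lemma}
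\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\starM$-product multiplies third order tensors as matrices whose entries are tubes. Dunbar and Newman used Schur's Lemma to determine the tubes whose multiplication maps commute with a complex representation of a finite group, when $M$ is adapted to that representation. We prove their theorem directly from the definitions, with one chain of three equivalences. The argument compares two spanning sets of an irreducible summand: a block of columns of $M^{-1}$, and the orbit of any one of these columns. It applies unchanged to every group and every field. As applications, we show that adapted matrices maximize the dimension of the space of equivariant tubes, and we remove a total reality hypothesis from the construction of invariant semidefinite programs.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

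A third order tensor can be read as a matrix whose entries are vectors, called \emph{tubes}. Any rule for multiplying tubes then gives a rule for multiplying tensors. Circular convolution gives the $t$-product of Kilmer and Martin~\cite{KM11}. Entrywise multiplication in the coordinates defined by an invertible matrix $M$ gives the $\starM$-product of Kernfeld, Kilmer, and Aeron~\cite{KKA15}. Much of numerical linear algebra survives in this setting, including optimal low-rank approximation when $M$ is unitary~\cite{KHAN21}.

Circular convolution commutes with cyclic shifts, and one may ask which symmetries the other $\starM$-products respect. The central structural theorem of Dunbar and Newman~\cite[Theorem 4.5]{DN25} gives the answer when $M$ passes to a symmetry-adapted basis for a complex representation of a finite group. Multiplication by a tube $\ba$ is then equivariant exactly when $M\ba$ is constant on the block of coordinates belonging to each irreducible summand. Their results on invariant semidefinite programs (SDPs) and invariant sums of squares are built on this theorem.

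\subsection{Our Contributions}

We give a proof of this theorem which takes nothing from representation theory except the definition of irreducibility. The original proof is short, but its decisive step is an appeal to Schur's Lemma over an algebraically closed field. That lemma describes \emph{all} equivariant maps between irreducibles. The theorem concerns only tubal multiplication maps, and these come with a known basis of eigenvectors, the columns of $M^{-1}$. Testing equivariance on that basis already gives the result.

\begin{itemize}
\item We prove~\cite[Theorem 4.5]{DN25} at full strength, treating both implications at once (Theorem~\ref{thm:main}). The proof needs no form of Schur's Lemma, no existence theorem for eigenvalues, and no auxiliary representation.

\item The same lines prove more. The group may be infinite, the field is arbitrary, and only the first of the two conditions defining a symmetry-adapted basis is used. In particular the real case, which is the one needed in optimization, is included.

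\item We record two short applications, to the choice of $M$ (Corollary~\ref{cor:optimal}) and to invariant SDPs (Corollary~\ref{cor:sdp}). The proof of the main theorem does not depend on them.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{DN25}, which contains the statement and the only earlier proof known to us. Both ingredients of our proof are standard, and our contribution is to observe that they suffice. The diagonalization of tubal multiplication by $M$ goes back to~\cite{KKA15}; see also~\cite{AM25}. The idea of following an eigenvector through the representation that it generates is classical. It is used, for example, to show that central elements act by scalars on highest weight modules~\cite[Section 23.2]{Hum72}.

Symmetry reduction for SDPs and sums of squares is developed in~\cite{GP04}. In Section~\ref{sec:choice} we group indices according to the nonzero entries of a family of matrices. This is a familiar device, and a block version appears in the algorithm of Murota, Kanno, Kojima, and Kojima~\cite{MKKK10}.

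Other recent papers bring symmetry into tensor-tensor products in different ways. Hoyos et al.~\cite{HUH+26} multiply tubes by convolution over a finite group, and Hoyos and Kileel~\cite{HK26} allow entries in a finite-dimensional $*$-algebra. Arsenescu and Kilmer~\cite{AK26} keep the $\starM$-product and study a reflection acting on the first mode of a tensor.

\subsection{Organization}
Section~\ref{sec:notation} collects the definitions. Section~\ref{sec:equivariance} proves the main theorem and compares the argument with the original one. Section~\ref{sec:applications} contains the applications, and Section~\ref{sec:conclusions} discusses the limits of the method.

\section{Notation and Background}\label{sec:notation}

Throughout, $\bbF$ is a field, $[n]=\{1,\dots,n\}$, and $e_1,\dots,e_{n_3}$ is the standard basis of $\bbF^{n_3}$. We identify a tube $\ba\in\bbF^{1\times1\times n_3}$ with the column vector of its entries, and a linear map on tubes with its matrix.

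\subsection{The Tubal $\starM$-Product}

Fix $M\in\GL_{n_3}(\bbF)$ and write $\widehat a_j$ for the $j$-th entry of $M\ba$. The $\starM$-product of two tubes is
\begin{equation}\label{eq:product}
\ba\starM\bx=T_\ba\bx,\qquad\text{where}\qquad T_\ba=M^{-1}\diag(M\ba)M.
\end{equation}
The columns $v_j=M^{-1}e_j$ of $M^{-1}$ form a basis of $\bbF^{n_3}$, and $M\bx$ is the coordinate vector of $\bx$ in this basis. Substituting $v_j$ into~\eqref{eq:product} gives
\begin{equation}\label{eq:eigen}
T_\ba v_j=\widehat a_j v_j\qquad\text{for }j\in[n_3].
\end{equation}

\subsection{Group Representations}

Let $G$ be a group and let $\rho:G\to\GL_{n_3}(\bbF)$ be a representation, that is, a homomorphism. A matrix $T$ is \emph{$\rho$-equivariant} if $T\rho(g)=\rho(g)T$ for all $g\in G$. A subspace is \emph{invariant} if every $\rho(g)$ maps it into itself. A nonzero invariant subspace $V$ is \emph{irreducible} if its only invariant subspaces are $0$ and $V$.

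\begin{defn}[Compatible matrix]\label{def:compatible}
Suppose that $\bbF^{n_3}=V_1\oplus\cdots\oplus V_m$, with $V_k$ irreducible of dimension $d_k$. Split $[n_3]$ into consecutive blocks $J_1,\dots,J_m$ of sizes $d_1,\dots,d_m$. We call $M$ \emph{compatible} with the decomposition if $\{v_j\mid j\in J_k\}$ is a basis of $V_k$ for each $k\in[m]$.
\end{defn}

Isomorphic summands are allowed. A \emph{symmetry-adapted basis} in the sense of~\cite[Definition 4.2]{DN25} is a concatenation of bases of $V_1,\dots,V_m$ which satisfies a further condition on the equivariant maps between summands. Hence a change of basis $M$ to a symmetry-adapted basis is always compatible.

\section{Equivariance of the $\starM$-Product}\label{sec:equivariance}

\subsection{The Subspace of Equivariant Tubes}

Taking $\bbF=\bbC$, $G$ finite, and $M$ symmetry-adapted in the following statement gives~\cite[Theorem 4.5]{DN25}.

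\begin{tcolorbox}[colback=blue!4,colframe=blue!40!black]
\begin{theorem}\label{thm:main}
Let $\rho:G\to\GL_{n_3}(\bbF)$ be a representation, and let $M$ be compatible with a decomposition $\bbF^{n_3}=V_1\oplus\cdots\oplus V_m$ into irreducibles of dimensions $d_1,\dots,d_m$. Then $T_\ba$ is $\rho$-equivariant if and only if $\ba$ lies in the $m$-dimensional subspace
\begin{equation}\label{eq:W}
W_\rho=\left\{\bx\;\middle\vert\;\diag(M\bx)=
\begin{bmatrix}c_1I_{d_1}&&\\&\ddots&\\&&c_mI_{d_m}\end{bmatrix}
\text{ for some }c_1,\dots,c_m\in\bbF\right\}.
\end{equation}
\end{theorem}
\end{tcolorbox}

\begin{proof}
Fix $k\in[m]$ and $j\in J_k$. The orbit $\{\rho(g)v_j\mid g\in G\}$ is permuted by $G$, so its span is a nonzero invariant subspace of $V_k$, and therefore equals $V_k$. Thus
\begin{subequations}\label{eq:chain}
\begin{alignat}{2}
T_\ba\rho(g)v_j=\rho(g)T_\ba v_j\quad\text{for all }g\in G
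\quad&\Longleftrightarrow\quad (T_\ba-\widehat a_jI)\rho(g)v_j=0&\quad&\text{for all }g\in G\label{eq:chain_a}\\
&\Longleftrightarrow\quad (T_\ba-\widehat a_jI)v_i=0&&\text{for all }i\in J_k\label{eq:chain_b}\\
&\Longleftrightarrow\quad \widehat a_i=\widehat a_j&&\text{for all }i\in J_k.\label{eq:chain_c}
\end{alignat}
\end{subequations}
Here~\eqref{eq:chain_a} and~\eqref{eq:chain_c} use~\eqref{eq:eigen}, and~\eqref{eq:chain_b} exchanges one spanning set of $V_k$ for another. Since $v_1,\dots,v_{n_3}$ is a basis, $T_\ba$ is equivariant exactly when the left side holds for every $j\in[n_3]$. By~\eqref{eq:chain}, this says that $M\ba$ is constant on each block $J_k$, which is the condition in~\eqref{eq:W}. Vectors constant on each block form an $m$-dimensional subspace, and $W_\rho$ is its image under $M^{-1}$.
\end{proof}

We illustrate the argument on~\cite[Example 4.2]{DN25}.

\begin{example}[Permutations of three coordinates]
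Let $S_3$ permute the coordinates of $\bbC^3$, and take
\[
M=\begin{bmatrix}1&1&1\\1&-1&0\\1&0&-1\end{bmatrix},\qquad
\begin{bmatrix}v_1&v_2&v_3\end{bmatrix}=M^{-1}=\frac13\begin{bmatrix}1&1&1\\1&-2&1\\1&1&-2\end{bmatrix}.
\]
The orbit of $v_1$ is $\{v_1\}$, which imposes no condition. The vectors $v_2$ and $v_3$ share the orbit $\{v_2,v_3,-v_2-v_3\}$, which imposes $\widehat a_2=\widehat a_3$. Since $\widehat a_2=a_1-a_2$ and $\widehat a_3=a_1-a_3$, the equivariant tubes are those with $a_2=a_3$.
\end{example}

\subsection{Comparison with the Proof by Schur's Lemma}

The proof in~\cite{DN25} introduces the conjugate representation $g\mapsto M\rho(g)M^{-1}$, identifies its irreducible summands, and applies Schur's Lemma to the restriction of $\diag(M\ba)$ to each summand. The lemma in turn has two ingredients~\cite[Section 2.2]{Ser77}. The fundamental theorem of algebra supplies an eigenvalue, and a kernel argument shows that the corresponding eigenspace is invariant and so fills the summand.

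One could shorten that route by feeding the known eigenvalue $\widehat a_j$ into the kernel argument. This would remove the need for algebraic closure, but would leave the restriction to summands, the invariant kernel attached to each equivariant tube, and a separate check of the converse. Our proof replaces all of these by~\eqref{eq:chain}. Irreducibility is used once, on an orbit which does not depend on $\ba$, and equivariance is never assumed. This is why every step is reversible.

The next example shows that the theorem holds even where the scalar conclusion of Schur's Lemma is false.

\begin{example}[A quarter turn]\label{ex:rotation}
Let the cyclic group of order four act on $\bbR^2$ through $R=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. No line is invariant, so the representation is irreducible and every $M\in\GL_2(\bbR)$ is compatible. The matrix $R$ is equivariant and is not scalar. Nevertheless, Theorem~\ref{thm:main} applies and shows that $T_\ba$ is equivariant exactly when $\widehat a_1=\widehat a_2$.
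\end{example}

\section{Applications}\label{sec:applications}

\subsection{Application 1: The Choice of $M$}\label{sec:choice}

Testing equivariance on the basis $v_1,\dots,v_{n_3}$ makes sense for any invertible $M$. Write
\begin{equation}\label{eq:coefficients}
\rho(g)v_j=\sum_{i=1}^{n_3}r_{ij}(g)v_i,\qquad\text{so that}\qquad r_{ij}(g)=(M\rho(g)M^{-1})_{ij}.
\end{equation}
Let $\Gamma$ be the graph on $[n_3]$ in which distinct $i$ and $j$ are adjacent if $r_{ij}(g)\ne0$ or $r_{ji}(g)\ne0$ for some $g\in G$.

\begin{proposition}[Arbitrary transformations]\label{prop:graph}
For any representation $\rho$ and any $M\in\GL_{n_3}(\bbF)$, the map $T_\ba$ is $\rho$-equivariant if and only if $M\ba$ is constant on each connected component of $\Gamma$.
\end{proposition}

\begin{proof}
By~\eqref{eq:eigen} and~\eqref{eq:coefficients},
\[
\bigl(T_\ba\rho(g)-\rho(g)T_\ba\bigr)v_j=\sum_{i=1}^{n_3}(\widehat a_i-\widehat a_j)\,r_{ij}(g)\,v_i.
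\]
This vanishes for all $g$ and $j$ exactly when $\widehat a_i=\widehat a_j$ along every edge of $\Gamma$.
\end{proof}

In particular, all tubes are equivariant exactly when $\Gamma$ has no edges, that is, when every $M\rho(g)M^{-1}$ is diagonal. This is~\cite[Theorem 4.3]{DN25}, which is proved there by a similar commutation calculation.

To compare different choices of $M$, we use the Jordan--H\"older theorem~\cite[Section 13]{CR62}: all maximal chains of invariant subspaces of a finite-dimensional representation have the same number of steps, called its \emph{length}. Length is additive over direct sums, and the irreducibles are the representations of length one.

\begin{corollary}\label{cor:optimal}
Suppose that $\bbF^{n_3}$ is a direct sum of $m$ irreducibles. For every $M\in\GL_{n_3}(\bbF)$, the tubes $\ba$ with $T_\ba$ equivariant form a subspace of dimension at most $m$. Equality holds if and only if, after reordering its rows, $M$ is compatible with some decomposition into irreducibles.
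\end{corollary}

\begin{proof}
By Proposition~\ref{prop:graph}, the dimension is the number $s$ of components of $\Gamma$. For each component $C$, the subspace $U_C=\spann\{v_j\mid j\in C\}$ is nonzero, and it is invariant by~\eqref{eq:coefficients}. Since $\bbF^{n_3}=\bigoplus_CU_C$, the lengths of these $s$ subspaces add up to $m$. Hence $s\le m$. If $s=m$, then every $U_C$ is irreducible, and listing the rows of $M$ component by component makes $M$ compatible. Conversely, reordering the rows of $M$ does not change $T_\ba$, and every decomposition into irreducibles has $m$ summands. So Theorem~\ref{thm:main} gives $s=m$ whenever some reordering is compatible.
\end{proof}

\subsection{Application 2: Invariant $M$-SDPs}\label{sec:sdp}

Now let $\bbF=\bbR$. For $\cX\in\bbR^{n\times n\times n_3}$ with tubes $\bx_{pq}$, let $T_\cX$ be the $nn_3\times nn_3$ matrix whose $(p,q)$ block is $T_{\bx_{pq}}$. It represents the map $\cY\mapsto\cX\starM\cY$ when the tubes of $\cY\in\bbR^{n\times1\times n_3}$ are stacked into a vector $y$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Following~\cite{DN25}, we call $\cX$ \emph{symmetric} if $\bx_{pq}=\bx_{qp}$ for all $p,q$. We write $\cX\succeq_M0$ if, in addition, $\langle\cY,\cX\starM\cY\rangle=y^\top T_\cX y$ is nonnegative for all $\cY$.

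A matrix SDP is \emph{invariant} under a group action if the action preserves the feasible set and the objective value of each feasible point. The next statement is~\cite[Theorem 4.6]{DN25} without the hypothesis that $\rho$ be totally real, so it also covers Example~\ref{ex:rotation}. With Theorem~\ref{thm:main} available over $\bbR$, the remaining calculation is that of Dunbar and Newman.

\begin{corollary}\label{cor:sdp}
In Theorem~\ref{thm:main}, suppose that $\bbF=\bbR$ and that $M$ and all $\rho(g)$ are orthogonal. Let $\cC,\cA^{(1)},\dots,\cA^{(L)}\in\bbR^{n\times n\times n_3}$ be symmetric and let $b^{(1)},\dots,b^{(L)}\in\bbR$. The map $\cX\mapsto T_\cX$ identifies the problem
\[
\max_{\cX}\ \langle\cC,\cX\rangle\quad\text{s.t.}\quad
\langle\cA^{(\ell)},\cX\rangle=b^{(\ell)}\text{ for }\ell\in[L],\quad
\bx_{pq}\in W_\rho\text{ for }p,q\in[n],\quad\cX\succeq_M0
\]
with a matrix SDP which is invariant under $X\mapsto(I_n\otimes\rho(g))^\top X(I_n\otimes\rho(g))$ for $g\in G$.
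\end{corollary}

\begin{proof}
Since $M$ is orthogonal, each $T_\ba$ is symmetric and $\tr(T_\ba T_\bb)=\langle M\ba,M\bb\rangle=\langle\ba,\bb\rangle$. So $\cX\mapsto T_\cX$ is a linear isometry taking symmetric tensors to symmetric matrices. The problem therefore becomes the maximization of $\langle T_\cC,X\rangle$ over the positive semidefinite matrices in an affine subspace. Each point of this subspace has the form $T_\cX$ with all $\bx_{pq}\in W_\rho$. The element $g$ sends its $(p,q)$ block to $\rho(g)^{-1}T_{\bx_{pq}}\rho(g)$, which equals $T_{\bx_{pq}}$ by Theorem~\ref{thm:main}. Thus every feasible point is fixed, and invariance follows.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The description of equivariant tubes follows from two facts: the columns of $M^{-1}$ are eigenvectors of every tubal multiplication map, and the orbit of each column spans its irreducible summand. The method says nothing about equivariant matrices which are not already known to have the form $T_\ba$. Such matrices occur in the converse part of the sums of squares application~\cite[Theorem 5.2]{DN25}, which we do not reprove, and there Schur's Lemma remains the natural tool.

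When $M$ is learned from data, the coefficients $r_{ij}(g)$ will rarely vanish exactly. It would be interesting to use a weighted version of the graph $\Gamma$ to select transformations with many approximately equivariant tubes.

\end{document}
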